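# A ONE-PENALTY PROOF OF THE FUZZY MULTIPLIER RULE FOR NONLIPSCHITZ OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the fuzzy multiplier rule of Ngai and Théra in Asplund spaces, for a lower semicontinuous objective, finitely many lower semicontinuous inequalities and continuous equalities, and a closed constraint set. One exponential penalization produces all the multipliers, and none of them vanishes.

**Key words.** Multiplier rule, Fréchet subdifferential, Asplund space, exponential penalty.

**AMS subject classifications.** 49J52, 90C30

## 1. Introduction

Let $X$ be an Asplund space and $C\subseteq X$ a closed set. Let $f_0,\dots,f_n:X\to\mathbb R\cup\{+\infty\}$ be given, with $f_0,\dots,f_m$ lower semicontinuous and $f_{m+1},\dots,f_n$ continuous. The problem under study is

$$
(\mathfrak P)\qquad
\begin{aligned}
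\text{minimize }\ & f_0(x)\quad\text{subject to}\\
& f_i(x)\le 0,\quad i=1,\dots,m;\\
& f_i(x)=0,\quad i=m+1,\dots,n;\\
& x\in C.
\end{aligned}
$$

Borwein, Treiman and Zhu [1] obtained a fuzzy multiplier rule for such problems in reflexive spaces, starting from estimates of normals to level sets. Ngai and Théra [11, Theorem 3.2] proved the rule in Asplund spaces with every multiplier nonzero. Mordukhovich and Wang [9] gave related suboptimality conditions (see also [8, Chapter 5]), and Nghia [12] showed that the multiplier of $f_0$ can be taken equal to $1$. Dutta, Pattanaik and Théra [3] revisited the approach through sum and chain rules.

The proof in [11] goes through a chain rule for nonsmooth compositions. It uses the weak\* fuzzy sum rule for several non-Lipschitz functions twice. It also imports two lemmas that approximate horizontal normals to epigraphs and to graphs by scaled subgradients. As I recall them, the arguments of [8, 9, 12] likewise rest on the weak\* sum rule and on a separate conversion of normals into subgradients. I did not have those three texts at hand for a detailed comparison.

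The proof below needs none of these intermediate results. It writes down the stationarity condition at an approximate minimizer of one penalized function, and then uses two observations.

- An inequality $g\le0$ is penalized by $k^{-2}e^{kg}$. Taking logarithms turns a subgradient of the penalty into a subgradient of a *positive* multiple of $g$ at the same point. Horizontal normals and zero multipliers therefore never arise.
- An equality $f=0$ is split into $f\le0$ and $-f\le0$, which gives one subgradient too many. At any point, however, one of the two inequalities holds. This forces the corresponding subgradient to be $O(k^{-1/2})$ in norm, so it can be discarded.

Several ingredients are classical. Penalty proofs of multiplier rules go back to McShane [7], and exponential penalties are standard in numerical optimization [13]. Giving each function its own variable, tied to a finite-dimensional subspace, is the usual way to prove weak\* sum rules [2, Chapter 3]. Kruger and Mehlitz [6] derive approximate stationarity from the two basic principles used here, under an additional relative semicontinuity assumption. What I have not met elsewhere is the use of the two observations above to obtain the whole rule at once. No novelty is claimed for the statements.

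Section 2 states the two basic principles, Section 3 proves the multiplier rule, and Section 4 records a consequence for level sets.

## 2. Fréchet subgradients at approximate minimizers

Let $Z$ be a Banach space, $B_Z$ its closed unit ball and $Z^*$ its dual. For $\varphi:Z\to\mathbb R\cup\{+\infty\}$ finite at $z$, the Fréchet subdifferential $\partial^F\varphi(z)$ consists of the $z^*\in Z^*$ such that

$$\varphi(z+h)\ge\varphi(z)+\langle z^*,h\rangle+o(\|h\|)\qquad(h\to0).$$

It is empty where $\varphi=+\infty$. The Fréchet normal cone is $N^F(C,x):=\partial^F\delta_C(x)$, where $\delta_C$ equals $0$ on $C$ and $+\infty$ elsewhere. The one-sided directional derivative of a convex function $\psi$ is written $\psi'(w;h)$.

The space $Z$ is *Asplund* if every continuous convex function on an open convex subset of $Z$ is Fréchet differentiable on a dense subset of it. Finite-dimensional spaces are Asplund, and so are finite products of Asplund spaces [10].

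**Proposition 2.1.** (Ekeland [4]) *Let $\theta$ be a proper lower semicontinuous function, bounded below, on a Banach space. For each $\eta>0$ there is a point $u$ with $\theta(u)\le\inf\theta+\eta$ which minimizes $\theta+\eta\|\cdot-u\|$.*

The Asplund property enters only through the following basic case of Fabian's sum rule, in which one of two summands is convex and continuous.

**Proposition 2.2.** (Fabian [5]; see also [8, Theorem 2.33]) *Let $Z$ be Asplund, $\varphi:Z\to\mathbb R\cup\{+\infty\}$ proper and lower semicontinuous, and $\psi:Z\to\mathbb R$ convex and continuous. If $u$ minimizes $\varphi+\psi$, then for each $\delta>0$ there are $z,w\in u+\delta B_Z$, $z^*\in\partial^F\varphi(z)$ and $w^*\in\partial^F\psi(w)$ such that*

$$|\varphi(z)-\varphi(u)|\le\delta,\qquad\|z^*+w^*\|\le\delta.$$

The two propositions combine in a standard way (compare [9]).

**Lemma 2.3.** *Let $Z,\varphi,\psi$ be as in Proposition 2.2, with $\varphi+\psi$ bounded below. For each $\eta>0$ there are $z,w\in Z$ with $\|z-w\|\le\eta$, and $z^*\in\partial^F\varphi(z)$, such that*

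$$(\varphi+\psi)(z)\le\inf(\varphi+\psi)+\eta,\tag{2.1}$$

$$-\langle z^*,h\rangle\le\psi'(w;h)+\eta\|h\|\quad\text{for all }h\in Z.\tag{2.2}$$

*Proof.* Take $u$ from Proposition 2.1 for $\varphi+\psi$ and $\eta/2$. Apply Proposition 2.2 to $\varphi$ and $\psi+\frac\eta2\|\cdot-u\|$, with $\delta\le\eta/2$. Since $\psi$ is continuous, (2.1) holds if $\delta$ is small enough. The inequalities $\langle w^*,h\rangle\le\psi'(w;h)+\frac\eta2\|h\|$ and $\|z^*+w^*\|\le\eta/2$ give (2.2). □

## 3. The multiplier rule

The only chain rule required is the following one, where $e^{+\infty}:=+\infty$.

**Lemma 3.1.** *Let $g:X\to\mathbb R\cup\{+\infty\}$ be finite at $x$, let $k>0$, and put $\varphi:=k^{-2}e^{kg}$. Then*

$$\partial^F\varphi(x)\subseteq\partial^F(\lambda g)(x),\qquad\text{where }\lambda:=k\varphi(x)>0.$$

*Proof.* Suppose that $\varphi(x+h)\ge\varphi(x)+\langle x^*,h\rangle+o(\|h\|)$. The right side is positive for small $h$. Dividing by $\varphi(x)$ and taking logarithms gives

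$$k\big(g(x+h)-g(x)\big)\ge\frac{\langle x^*,h\rangle}{\varphi(x)}+o(\|h\|).$$

Now multiply by $\varphi(x)$. □

The next statement is Theorem 3.2 of [11], with the normalization of [12] added in the last sentence. As usual, $f_0$ is understood to be finite at a local solution.

**Theorem 3.2.** *Suppose that $X$ is Asplund, $C\subseteq X$ is closed, $f_0,\dots,f_m$ are lower semicontinuous and $f_{m+1},\dots,f_n$ are continuous. Let $\bar x$ solve $(\mathfrak P)$ locally, let $\epsilon>0$, and let $V$ be a weak\* neighbourhood of $0$ in $X^*$. Then there are points $x_0,\dots,x_{n+1}$ with*

$$(x_i,f_i(x_i))\in(\bar x,f_i(\bar x))+\epsilon B_{X\times\mathbb R}\quad(0\le i\le n),\qquad x_{n+1}\in C\cap(\bar x+\epsilon B_X),$$

*and multipliers $\mu_0,\dots,\mu_m>0$ and $\mu_{m+1},\dots,\mu_n\ne0$, such that*

$$|\mu_0|+\dots+|\mu_n|=1,\tag{3.1}$$

$$0\in\sum_{i=0}^n\partial^F(\mu_if_i)(x_i)+N^F(C,x_{n+1})+V.\tag{3.2}$$

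*The conclusion also holds with $\mu_0=1$ in place of (3.1).*

*Proof.* Translate so that $\bar x=0$, and replace each $f_i$ by $f_i-f_i(0)$. This can only shrink the feasible set, keeps $0$ feasible, and does not affect the conclusion. After shrinking $V$, assume that

$$V=\{x^*:|\langle x^*,v_s\rangle|\le1,\ s=1,\dots,p\},$$

and let $L$ be the span of $v_1,\dots,v_p$.

Choose a closed ball $D$ about $0$ on which $f_0\ge-1$ and $f_{m+1},\dots,f_n$ are finite, and such that $f_0\ge0$ at the feasible points of $D$. On $D$, put

$$g_i:=f_i\quad(0\le i\le n),\qquad g_{n+1}:=\delta_C,\qquad g_{-i}:=-f_i\quad(m<i\le n),$$

and extend these functions by $+\infty$ outside $D$. Let $J$ be the set of their indices. Each $g_j$ is lower semicontinuous and vanishes at $0$, and

$$g_j(x)\le0\ \text{ for all }j\in J\setminus\{0\}\quad\Longrightarrow\quad g_0(x)\ge0.\tag{3.3}$$

*Step 1: the penalty.* For $k=1,2,\dots$, let $\varphi_0:=g_0$ and $\varphi_j:=k^{-2}e^{kg_j}$ for $j\ne0$. Give the Asplund space $Z:=L\times X^J$ the maximum norm. For $z=(y,(x_j))\in Z$, set

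$$\varphi(z):=\sum_{j\in J}\varphi_j(x_j),\qquad\psi(z):=\|y\|^2+k\sum_{j\in J}\|x_j-y\|^2.$$

Since $\varphi+\psi\ge-1$, Lemma 2.3 applies with $\eta=k^{-2}$. It provides $z=(y,(x_j))$, $w$ and $z^*$, whose dependence on $k$ is left out of the notation. Varying one coordinate at a time in the definition of $\partial^F\varphi(z)$ shows that

$$z^*=(0,(x_j^*)),\qquad x_j^*\in\partial^F\varphi_j(x_j).$$

The derivative of $\|\cdot\|^2$ at $a$ in a direction $v$ is at most $2\|a\|\|v\|$, and $\|w-z\|\le k^{-2}$. Hence (2.2), applied to directions that move only $x_j$, gives

$$\|x_j^*\|\le2k\big(\|x_j-y\|+2k^{-2}\big)+k^{-2}\le2k\|x_j-y\|+5/k.\tag{3.4}$$

The directions $\pm(v,v,\dots,v)$ with $v\in L$ leave all the differences $x_j-y$ unchanged. For these, (2.2) gives

$$\Big|\Big\langle\sum_{j\in J}x_j^*,v\Big\rangle\Big|\le\big(2\|y\|+3k^{-2}\big)\|v\|\qquad(v\in L).\tag{3.5}$$

*Step 2: convergence.* By (2.1),

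$$(\varphi+\psi)(z)\le(\varphi+\psi)(0)+k^{-2}=|J|k^{-2}.$$

On the left, $g_0(x_0)\ge-1$ and all the other terms are nonnegative. Each of those other terms is therefore at most $M:=|J|+1$. Thus $y$ stays bounded, $\|x_j-y\|^2\le M/k$ for all $j$, and

$$g_j(x_j)\le\frac{\ln(Mk^2)}{k}\quad(j\ne0),\qquad g_0(x_0)+\|y\|^2\le\frac{|J|}{k^2}.\tag{3.6}$$

As $L$ is finite-dimensional, pass to a subsequence along which $y\to\hat y$. Then $x_j\to\hat y$ for all $j$. Lower semicontinuity and (3.6) give $g_j(\hat y)\le0$ for $j\ne0$, and $g_0(\hat y)+\|\hat y\|^2\le0$. By (3.3), $\hat y=0$. Using (3.6) and lower semicontinuity at $0$, we conclude that

$$y\to0,\qquad x_j\to0,\qquad g_j(x_j)\to0\quad(j\in J).\tag{3.7}$$

From now on, $k$ is so large that $y$ and all the $x_j$ are interior to $D$.

*Step 3: discarding half of each equality.* Let $m<i\le n$. Since $g_i(y)+g_{-i}(y)=0$, we can choose $j\in\{i,-i\}$ with $g_j(y)\le0$. In (2.1), compare $z$ with the point obtained from it by replacing $x_j$ with $y$. The other terms cancel, leaving

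$$\varphi_j(x_j)+k\|x_j-y\|^2\le\varphi_j(y)+k^{-2}\le2k^{-2}.$$

Hence $k\|x_j-y\|\le\sqrt{2/k}$, and (3.4) yields

$$\|x_j^*\|\le2\sqrt{2/k}+5/k.\tag{3.8}$$

Discard this index $j$ and keep $-j$. Do so for every equality constraint, and let $s^*$ be the sum of all the remaining $x_j^*$, $j\in J$. The choices may depend on $k$, but (3.5), (3.7) and (3.8) show in any case that $\langle s^*,v\rangle\to0$ for each $v\in L$. So $-s^*\in V$ for large $k$.

*Step 4: the multipliers.* The remaining indices are $0,\dots,m$, the index $n+1$, and exactly one of $i,-i$ for each $m<i\le n$. When $-i$ is the one kept, rename $x_{-i},x_{-i}^*$ as $x_i,x_i^*$. Put $\mu_0:=1$. Lemma 3.1, applied to the remaining nonzero indices, gives

$$x_i^*\in\partial^F(\mu_if_i)(x_i)\quad(0\le i\le n),\qquad x_{n+1}^*\in N^F(C,x_{n+1}),$$

where $\mu_i>0$ if $i$ was kept and $\mu_i<0$ if $-i$ was kept. For large $k$, the points lie in the required neighbourhoods by (3.7), and $-s^*\in V$ gives (3.2). This proves the version with $\mu_0=1$.

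To obtain (3.1), divide all the $\mu_i$ and $x_i^*$ by $\sigma:=\sum_{i=0}^n|\mu_i|$. Since $\sigma\ge1$, the vector $-s^*/\sigma$ still lies in $V$. □

## 4. Normals to level sets

In [1], estimates of normals to level sets precede the multiplier rule. Here a weak\* estimate follows from the rule. It does not replace the norm estimates of [11, Theorems 4.1 and 4.4], which are stated as alternatives.

**Corollary 4.1.** *Let $X$ be Asplund, $f:X\to\mathbb R\cup\{+\infty\}$ lower semicontinuous, $S:=\{f\le0\}$, $\bar x\in S$ and $\xi\in N^F(S,\bar x)$. For each $\epsilon>0$ and each weak\* neighbourhood $V$ of $0$, there are $x\in X$ and $\lambda>0$ such that*

$$(x,f(x))\in(\bar x,f(\bar x))+\epsilon B_{X\times\mathbb R},\qquad\xi\in\partial^F(\lambda f)(x)+V.$$

*If $f$ is continuous and $S:=\{f=0\}$, the same holds with $\lambda\ne0$ in place of $\lambda>0$.*

*Proof.* Choose $\eta>0$ and a weak\* neighbourhood $U$ of $0$ with $U+\eta B_{X^*}\subseteq V$. The function $f_0:=-\langle\xi,\cdot\rangle+\eta\|\cdot-\bar x\|$ has a local minimum on $S$ at $\bar x$, and all its subgradients lie in $-\xi+\eta B_{X^*}$. Apply Theorem 3.2 with $C=X$, the neighbourhood $U$ and $\mu_0=1$. □
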